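# The Typical Capacity Region of Noisy Channels with an Intrusion Detection Requirement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keyed authentication over a noisy channel is posed as a test for the presence of an intruder, yet its usual metric excuses an intruder who delivers the correct message. We ask how well the intrusion itself can be detected. The setting is one transmission over finite memoryless channels, with an adversary who writes noiselessly to the receiver. Under the typical authentication metric, we give a single-letter characterization of the trade-off among message rate, key rate, forgery exponent and intrusion exponent. The intrusion exponent is governed by the unique information of partial information decomposition. Under the average metric we determine the region for sufficiently long keys, where a Kullback–Leibler deficiency takes the place of unique information. In both metrics a positive intrusion exponent is possible exactly when the main channel is not a degraded version of the adversary's. Positive secrecy capacity is therefore not required.

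## I. Introduction

A receiver often needs to know who produced the signal it hears, as well as who wrote the message. In a relay attack on a wireless key, the adversary picks up an honest transmission and reproduces it at the receiver. The message is unchanged, so a guarantee against forgery does not apply.

The information theoretic study of forgery began with Simmons [1], and Maurer [2] recast it as hypothesis testing. Lai, El Gamal and Poor [3] and Gungor and Koksal [4] brought channel noise into the problem. Perazzone, Graves, Yu and Blum [5], [6] combined the strategies of Lai and Simmons into an inner bound on message rate, key rate and average forgery exponent. The same authors found the exact region under a *typical* metric, which discards rare observations of the adversary [7].

In [5] the null hypothesis is an intrusion, and the decoder has a symbol with which to declare one. The type I error, however, counts only the acceptance of a *wrong* message. What can be achieved if every undeclared intrusion counts? The answer must be different, since an adversary with a perfect view of the channel input can imitate the main channel exactly, however long the key is.

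We obtain three results for the finite memoryless model of [5].

1. Under the typical metric, we determine the joint region of both exponents and both rates, for every pair of channels (Theorem 2). The region of [7] is the slice on which the intrusion exponent is zero.
2. Under the average metric of [5], we determine the joint region whenever the key rate is at least twice the forgery exponent plus the logarithm of the input alphabet size (Theorem 3).
3. Under the typical metric, we find the least number of key bits needed per bit of intrusion exponent (Corollary 4). It is one when the secrecy capacity is positive. Otherwise it is at least two, and it can be arbitrarily large.

The new constraint in Theorem 2 is the *unique information* of Bertschinger et al. [8]. This quantity is known to upper bound the one-way secret key rate [9], [10]. It vanishes exactly under Maurer's simulatability condition [11], which governs whether key agreement against an active adversary is possible at all. Its companion, the synergy, was recently identified by Yao and Jafar [12] with the cooperation gain of a broadcast channel under non-signaling assistance. Here unique information is an exact exponent in a classical problem. The closest precedent for Theorem 3 is the work of Ferrante et al. [13], who bound the error region of Gaussian channel-based authentication by a divergence minimized over attacks.

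## II. Notation, Model, and Metrics

### A. Notation

All alphabets are finite and logarithms are binary. The set of channels from $\mathcal X$ to $\mathcal Y$ is $\mathcal P(\mathcal Y|\mathcal X)$. The channel $\Lambda q$ is $q$ followed by $\Lambda$, and $\tau\times q$ is the joint law of an input with law $\tau$ and its output. A subscript, as in $I_Q$, names the underlying distribution. Binary entropy and divergence are $h(\cdot)$ and $d(\cdot\|\cdot)$, and $|a|^+=\max(a,0)$.

We write $a_n\mathrel{\dot\le}b_n$ for $a_n\le 2^{o(n)}b_n$. The $o(n)$ term never depends on the attack, the sequences or the types under discussion.

The channel $t$ is a *degraded* version of $q$ if $t=\Lambda q$ for some $\Lambda$. Let $Y$ and $Z$ be the outputs of $t$ and $q$. Then $q$ is *less noisy* than $t$ if $I(U;Z)\ge I(U;Y)$ for every Markov chain $U-X-(Y,Z)$. This weaker condition is equivalent to zero secrecy capacity [14].

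### B. Model

We use the adversarial substitution channel DM-ASC$(t,q,1)$ of [5]. Alice holds a uniform message $M\in\mathcal M$ and shares an independent uniform key $K\in\mathcal K$ with Bob. A code consists of an encoder $f\in\mathcal P(\mathcal X^n|\mathcal M,\mathcal K)$ and a decoder $\varphi\in\mathcal P(\mathcal M\cup\{\mathbf !\}|\mathcal Y^n,\mathcal K)$. Bob *accepts* when his output is not $\mathbf !$.

Without an intrusion, Bob observes $X^n$ through $t^{\otimes n}$. The *message error* is the probability that he then fails to output $M$.

The adversary, Gríma, knows the code and observes $Z^n$ through $q^{\otimes n}$. In an intrusion he replaces Bob's observation by the output of an attack $\psi\in\mathcal P(\mathcal Y^n|\mathcal Z^n)$ of his choice.

### C. Performance Metrics

Given $(z^n,m,k)$, the probabilities of a forgery and of an undetected intrusion are

$$
\omega_\psi(z^n,m,k)=\sum_{y^n}\psi(y^n|z^n)\,\varphi(\mathcal M-\{m\}|y^n,k),
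$$

$$
\iota_\psi(z^n,k)=\sum_{y^n}\psi(y^n|z^n)\,\varphi(\mathcal M|y^n,k).
$$

The first is the quantity studied in [5]–[7]. We regard both as random variables by evaluating them at $(Z^n,M,K)$.

**Definition 1.** Let $r>0$, $\kappa\ge0$ and $0\le\delta\le\alpha$. Consider sequences of codes for which, with some $\epsilon_n\to0$, the message error is at most $\epsilon_n$ and

$$
n^{-1}\log|\mathcal M|\ge r-\epsilon_n,\qquad n^{-1}\log|\mathcal K|\le\kappa+\epsilon_n .
$$

The quadruple $(r,\alpha,\delta,\kappa)$ lies in the *average region* $\mathcal D_A$ if some such sequence satisfies, for every $\psi$,

$$
E[\omega_\psi]\le2^{-n(\alpha-\epsilon_n)},\qquad E[\iota_\psi]\le2^{-n(\delta-\epsilon_n)} .
$$

It lies in the *typical region* $\mathcal D_T$ if some such sequence satisfies, for every $\psi$,

$$
\Pr\big(\omega_\psi>2^{-n(\alpha-\epsilon_n)}\big)\le\epsilon_n,\qquad \Pr\big(\iota_\psi>2^{-n(\delta-\epsilon_n)}\big)\le\epsilon_n .
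$$

We call $\alpha$ the *forgery exponent* and $\delta$ the *intrusion exponent*. Requiring $\delta\le\alpha$ loses nothing, because $\omega_\psi\le\iota_\psi$. All quadruples below lie in the ranges of Definition 1. By Markov's inequality, $\mathcal D_A\subseteq\mathcal D_T$.

## III. Background

### A. Lai's and Simmons' Strategies

In Lai's strategy, Alice sends the key through a wiretap code and Bob compares it with his copy. Gríma cannot be accepted without finding the key, so this strategy already detects intrusions. Indeed, its analysis in [5] bounds the probability of accepting any message. It needs positive secrecy capacity.

Simmons' strategy lets the key select the valid messages. As shown in [5], it adds $\beta$ to the forgery exponent of any code, at a cost of $\beta$ in message rate and $2\beta$ in key rate. It needs no channel advantage, but a correctly forwarded message always passes its check.

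### B. Gungor and Koksal's Strategy

In [4], part of the key selects the codebook, so that the union of all codebooks is too large for Gríma to decode. This was found in [5] to be an inefficient use of key against forgery. Against intrusion it becomes useful, because it obstructs decoding and forwarding even when $q$ is less noisy than $t$. Our code places key-selected codebooks on a common cloud layer and then applies Simmons' strategy.

### C. Unique Information and Deficiency

Call $(W,U,X)$ *admissible* if $W$ is a function of $U$ and $U-X-(Y,Z)$ is a Markov chain, where $Y$ and $Z$ are the outputs of $t$ and $q$. Write $\rho=P_{X|U}$. The conditional unique information is

$$
\mathsf{UI}(U;Y\backslash Z|W)=\min_{Q:\ Q_{UY}=P_{UY},\ Q_{UZ}=P_{UZ}} I_Q(U;Y|Z,W). \tag{1}
$$

For constant $W$ this is the quantity $\mathsf{UI}(U;Y\backslash Z)$ of [8]. In general it is the average of that quantity over the values of $W$. On fixed alphabets it is continuous in the joint law [10, Property P.7].

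We will use the bounds

$$
I(U;Y|W)-I(U;Z|W)\ \le\ \mathsf{UI}(U;Y\backslash Z|W)\ \le\ \min\{I(U;Y|W),\ \mathsf{UI}(X;Y\backslash Z)\}. \tag{2}
$$

The lower bound follows from the chain rule. For the first upper bound, make $Y$ and $Z$ independent given $U$. For the second, extend an optimal $Q_{XYZ}$ by $P_{U|X}$.

For an input law $\tau$, the weighted output deficiency of [9] is

$$
\Delta(\tau)=\min_{\Lambda\in\mathcal P(\mathcal Y|\mathcal Z)}D(\tau\times t\,\|\,\tau\times\Lambda q).
$$

Constant channels $\Lambda$ show that $\Delta(\tau)\le I(X;Y)$. When $\tau$ has full support, each of $\Delta(\tau)$ and $\mathsf{UI}(X;Y\backslash Z)$ vanishes exactly when $t$ is a degraded version of $q$.

## IV. Intrusion Detection Capacity Region

Our main result characterizes the typical region.

**Theorem 2.** *A quadruple $(r,\alpha,\delta,\kappa)$ lies in $\mathcal D_T$ if and only if some admissible $(W,U,X)$ satisfies*

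$$r+\alpha\le I(U;Y),\tag{3a}$$

$$2\alpha-\kappa\le I(U;Y|W)-I(U;Z|W),\tag{3b}$$

$$\alpha-\kappa\le0,\tag{3c}$$

$$\delta\le\mathsf{UI}(U;Y\backslash Z|W).\tag{3d}$$

*It suffices to take $|\mathcal W|\le|\mathcal X|+2$ and $|\mathcal U|\le(|\mathcal X|+2)^2|\mathcal Y||\mathcal Z|$.*

*Proof:* See Appendix B, together with the constructions in Appendices E and F. ∎

At $\delta=0$ the last condition is void, and we recover the typical authentication region of [7]. In that problem there is no reason to let the right side of (3b) be negative, since $W=U$ makes it zero. This choice also makes (3d) zero. To detect a less noisy intruder, Alice may have to accept a negative right side in (3b) and pay the difference in key.

Condition (3d) reflects an attack that does not try to decode. Gríma picks a coupling $Q$ of the two channels and sends a sample of $Q_{Y|Z}$. The information that he fails to supply is $I_Q(U;Y|Z,W)$, and he chooses $Q$ to minimize it.

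With a long key the auxiliary variables disappear, and the average region can be found as well.

**Theorem 3.** *Suppose $\kappa\ge2\alpha+\log|\mathcal X|$. Then $(r,\alpha,\delta,\kappa)\in\mathcal D_T$ if and only if some input law $\tau$ satisfies*

$$r+\alpha\le I(X;Y),\qquad\delta\le\mathsf{UI}(X;Y\backslash Z).$$

*Under the same assumption, $(r,\alpha,\delta,\kappa)\in\mathcal D_A$ if and only if some input law $\tau$ satisfies*

$$r+\alpha\le I(X;Y),\qquad\delta\le\Delta(\tau).$$

*In each case the conditions are necessary for every $\kappa$.*

*Proof:* See Appendix C. ∎

In either metric, then, some $\delta>0$ is achievable exactly when $t$ is not a degraded version of $q$. We do not determine $\mathcal D_A$ for shorter keys. That problem contains the average authentication region of [5] as its slice $\delta=0$.

To describe short keys in the typical metric, define the *key price of detection*

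$$
\Pi(t,q)=\inf\{\kappa/\delta:\ (r,\alpha,\delta,\kappa)\in\mathcal D_T,\ \delta>0\},
$$

with $\inf\emptyset=\infty$.

**Corollary 4.** *If $q$ is not less noisy than $t$, then $\Pi(t,q)=1$. If $t$ is a degraded version of $q$, then $\Pi(t,q)=\infty$. In the remaining case,*

$$
\Pi(t,q)=2+\inf\frac{I(U;Z)-I(U;Y)}{\mathsf{UI}(U;Y\backslash Z)}\in[2,\infty), \tag{4}
$$

*where the infimum is over all $U-X-(Y,Z)$ with a positive denominator.*

*Proof:* See Appendix D. ∎

The corresponding price for forgery never exceeds two on a main channel of positive capacity. The second example below shows that the price of detection takes every value in $[2,\infty)$.

## V. Examples

### A. Two Binary Symmetric Channels

Let $t$ and $q$ be binary symmetric channels (BSCs) with crossover probabilities $0<\lambda_t<\lambda_q\le1/2$. Coupling them so that $X-Y-Z$ is a Markov chain gives

$$\mathsf{UI}(X;Y\backslash Z)=I(X;Y)-I(X;Z)\le h(\lambda_q)-h(\lambda_t).$$

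By (2), a uniform $U=X$ with constant $W$ maximizes all the bounds in (3) at once. Hence $\mathcal D_T$ is described by

$$
r+\alpha\le1-h(\lambda_t),\qquad\alpha\le\kappa,\qquad\max\{2\alpha-\kappa,\ \delta\}\le h(\lambda_q)-h(\lambda_t).
$$

Also $\max_\tau\Delta(\tau)=d(\lambda_t\|\lambda_q)$. The identity map $\Lambda$ gives the upper bound. The lower bound follows by data processing, since every estimate of a uniform $X$ from $Z$ errs with probability at least $\lambda_q$.

For the values $\lambda_t=.1$ and $\lambda_q=.15$ used in [5], the largest intrusion exponents are about $.141$ (typical) and $.0157$ (average).

### B. An Erasure Channel to Gríma

Here the minimization in (1) can be solved for all auxiliary variables.

**Proposition 5.** *Let $t$ be a BSC with crossover probability $p\in(0,1/2)$, and let $q$ erase its input with probability $e$. If $e>2p$, let $B$ be the output of a BSC$(p/e)$ with input $X$. Then every admissible triple satisfies*

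$$\mathsf{UI}(U;Y\backslash Z|W)=e\,I(U;B|W).\tag{5}$$

*The key price of detection is*

$$
\Pi(t,q)=\begin{cases}\infty,&e\le2p,\\[2pt] 2+\dfrac{e\,\big(4p(1-p)-e\big)}{(e-2p)^2},&2p<e\le4p(1-p),\\[8pt] 1,&e>4p(1-p).\end{cases}
$$

*Proof:* See Appendix D. ∎

In the middle range the secrecy capacity is zero, but the largest typical intrusion exponent is $\delta^*=e(1-h(p/e))>0$. By (5), attaining it forces $X$ to be uniform given $W$ and to be a function of $U$. The least key rate that attains it is therefore $2\delta^*+h(p)-e$, by (3b).

For $p=.1$ and $e=.3$, small exponents cost $3.8$ key bits per bit in the limit. The largest exponent, about $.0245$, needs a key rate of about $.218$.

### C. Spending Almost All of the Capacity on Detection

Let $\mathcal X=\mathcal Y=\{1,\dots,N\}$ with $N\ge3$, and let $Y$ be uniform on the symbols other than $X$. The capacity of $t$ is $C=\log\frac N{N-1}$. Let $q$ erase with probability $e=\frac{N-2}{N-1}$.

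Then $q$ is less noisy than $t$. By Jensen's inequality it suffices to check that $I(X;Z)-I(X;Y)$ is concave in $\tau$, as in [15]. Its second derivative in a direction $v$ with $\sum_xv_x=0$ is a positive multiple of

$$\sum_x\frac{v_x^2}{1-\tau_x}-\sum_x\frac{v_x^2}{\tau_x}.$$

Applying Cauchy–Schwarz to $v_x=\sum_{x'}v_{x'}(\mathbf 1_{x'=x}-\tau_x)$ gives $v_x^2\le\tau_x(1-\tau_x)\sum_{x'}v_{x'}^2/\tau_{x'}$. The second derivative is therefore nonpositive.

Now take $X$ uniform. Under any coupling, $X$ is still uniform given an erasure, and $Y\ne X$. Hence $\mathsf{UI}(X;Y\backslash Z)\ge eC$. With a long key, the typical intrusion exponent can thus reach the fraction $\frac{N-2}{N-1}$ of Bob's capacity, although the secrecy capacity is zero.

## Appendix

### A. Supporting Lemmas

The first lemma gives one channel code that serves both metrics.

**Lemma 6.** *Fix an admissible $(W,U,X)$ and numbers $\kappa_1,\delta$ with $0\le\delta\le\min\{\kappa_1,I(U;Y|W)\}$. There are types $P_n\to P_U$ and codes with the following properties.*

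1. *The messages are strings of $n(I(U;Y)-\delta)+o(n)$ bits, the key rate tends to $\kappa_1$, and the message error vanishes.*
2. *Alice sends a codeword $u^n(M,K)$ of type $P_n$ through $\rho^{\otimes n}$.*
3. *For every attack and every joint type $V$ on $\mathcal U\times\mathcal Z$ with marginal $P_n$,*

$$
\Pr\big(\text{Bob accepts, and }(u^n(M,K),Z^n)\text{ has type }V\big)\ \mathrel{\dot\le}\ 2^{-n\left(D(V\|P_n\times q\rho)+\min\{\delta,\,L(V),\,J_n(V)\}\right)}. \tag{6}
$$

*Here*

$$L(V)=\kappa_1-\delta+I(U;Y|W)-I_V(U;Z|W),$$

$$J_n(V)=\min\big\{I_Q(U;Y|Z,W):\ Q_{UZ}=V,\ \|Q_{UY}-P_{UY}\|_1\le n^{-1/3}\big\}.$$

*Proof:* See Appendix E. ∎

The second lemma adapts the composition theorem of [5] to two exponents.

**Lemma 7.** *Suppose a sequence of codes has messages of $nr_1+o(n)$ bits, key rate tending to $\kappa_1$, and vanishing message error. Suppose that events $\mathcal G_n$, determined by $(M,K,Z^n)$, satisfy*

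$$\Pr(\text{Bob accepts},\ \mathcal G_n)\mathrel{\dot\le}2^{-n\delta}$$

*for every attack. Let $0\le\beta<r_1$. If $\Pr(\mathcal G_n)\to1$, then*

$$(r_1-\beta,\ \delta+\beta,\ \delta,\ \kappa_1+2\beta)\in\mathcal D_T.$$

*If each $\mathcal G_n$ is the sure event, this quadruple lies in $\mathcal D_A$.*

*Proof:* See Appendix F. ∎

The third bounds the auxiliary alphabets. The usual support lemma does not suffice, since $\mathsf{UI}$ is not linear in the law of $U$.

**Lemma 8.** *Any admissible triple can be replaced by one that obeys the alphabet bounds of Theorem 2, has the same right sides in (3a) and (3b), and has a right side in (3d) that is no smaller.*

*Proof:* See Appendix G. ∎

### B. Proof of Theorem 2

#### 1) Direct part

Assume (3). It is enough to treat the largest permitted intrusion exponent,

$$\delta=\min\{\alpha,\ \mathsf{UI}(U;Y\backslash Z|W)\}.$$

Both entries of this minimum are at least $2\alpha-\kappa$. For the first this is (3c), and for the second it follows from (3b) and (2).

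Put $\beta=\alpha-\delta$ and $\kappa_1=\kappa-2\beta$. Then $\kappa_1\ge\delta$, and $\delta\le I(U;Y|W)$ by (2), so Lemma 6 applies. Moreover,

$$2\delta-\kappa_1=2\alpha-\kappa\le I(U;Y|W)-I(U;Z|W).\tag{7}$$

Let $\mathcal G_n$ be the event that the joint type $V$ of the codeword and $Z^n$ satisfies $\|V-P_{UZ}\|_1\le\|P_n-P_U\|_1+n^{-1/3}$. By Chebyshev's inequality, $\Pr(\mathcal G_n)\to1$.

Uniformly over these $V$, inequality (7) gives $L(V)\ge\delta-o(1)$. Also $J_n(V)\ge\delta-o(1)$, because every limit point of the minimizing laws $Q$ is feasible in (1). Summing (6) over polynomially many types gives

$$\Pr(\text{Bob accepts},\ \mathcal G_n)\mathrel{\dot\le}2^{-n\delta}.$$

Apply Lemma 7 with $r_1=I(U;Y)-\delta$. Since $r_1-\beta=I(U;Y)-\alpha\ge r>0$, the quadruple lies in $\mathcal D_T$.

#### 2) Converse: three attacks

Take codes as in Definition 1. Write $\epsilon=\epsilon_n$, $\alpha_n=|\alpha-\epsilon_n|^+$, $\delta_n=|\delta-\epsilon_n|^+$ and $S=(M,K)$. For large $n$ we have $|\mathcal M|\ge2$ and $\epsilon<1/5$. Throughout, $Y^n$ is Bob's observation without an intrusion.

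Following the hypothesis testing method of [2], we use one consequence of data processing. If a randomized test accepts with probabilities $b$ and $b'$ under $P$ and $P'$, then

$$D(P\|P')\ge b\log(1/b')-1.\tag{8}$$

*Relay attack.* Let $Q$ be any law of $(S,Y^n,Z^n)$ with the correct $(S,Y^n)$ and $(S,Z^n)$ marginals, and take $\psi=Q_{Y^n|Z^n}$. Let $b(s,z^n)$ be the probability that Bob, using the key in $s$, accepts a sample of $Q_{Y^n|s,z^n}$. Reliability gives $E[b]\ge1-\epsilon$. Applying (8) for each $(s,z^n)$,

$$I_Q(S;Y^n|Z^n)\ge E\big[b\log(1/\iota_\psi)\big]-1\ge(1-2\epsilon)n\delta_n-1.$$

Since $Q$ was arbitrary,

$$\mathsf{UI}(S;Y^n\backslash Z^n)\ge n\delta-o(n).\tag{9}$$

*Impostor attack.* Take $\psi(\cdot|z^n)=P_{Y^n}$, so that $\omega_\psi$ and $\iota_\psi$ do not depend on $z^n$. For distinct $m$ and $m'$,

$$\iota_\psi(k)\le\omega_\psi(m,k)+\omega_\psi(m',k).$$

If $\iota_\psi(k)>2\cdot2^{-n\alpha_n}$, then $\omega_\psi(m,k)>2^{-n\alpha_n}$ for all messages but at most one, and so for at least half of them. Such keys therefore have probability at most $2\epsilon$. Applying (8) to $P_{Y^n|k}$ and $P_{Y^n}$ and averaging over $k$ gives

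$$I(K;Y^n)\ge(1-3\epsilon)n\alpha_n-2.\tag{10}$$

*Substitution attack.* Gríma draws $k'$ from $P_{K|Z^n}$ and sends a sample of $P_{Y^n|K=k'}$. Let $\epsilon(k)$ be the message error under key $k$. Then

$$\omega_\psi(z^n,m,k)\ge P(k|z^n)\big(1-\epsilon(k)-|\mathcal M|^{-1}\big).$$

The last factor is at least $1/4$ outside a set of keys of probability at most $4\epsilon$. Thus $P(K|Z^n)\le4\cdot2^{-n\alpha_n}$ with probability at least $1-5\epsilon$, and

$$H(K|Z^n)\ge(1-5\epsilon)n\alpha_n-2.\tag{11}$$

Inequality (11) implies (3c). Fano's inequality gives $\log|\mathcal M|=O(n)$ and $I(M;Y^n|K)\ge\log|\mathcal M|-o(n)$. With (10), this yields

$$I(S;Y^n)\ge\log|\mathcal M|+n\alpha-o(n)\ge n(r+\alpha)-o(n).\tag{12}$$

On the other hand, $I(S;Z^n)\le\log|\mathcal M|+\log|\mathcal K|-H(K|Z^n)$. Subtracting this from the first inequality in (12) and using (11),

$$I(S;Y^n)-I(S;Z^n)\ge n(2\alpha-\kappa)-o(n).\tag{13}$$

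#### 3) Converse: reduction to a single letter

We show that one choice of auxiliary variables handles (9), (12) and (13) together. Let $Y^n$ and $Z^n$ be independent given $X^n$. As in [14], set

$$W_i=(Y^{i-1},Z_{i+1}^n),\qquad U_i=(S,W_i).$$

Each $(W_i,U_i,X_i)$ is admissible because the channels are memoryless.

Define the hybrid observations $F_i=(Y^i,Z_{i+1}^n)$, which run from $F_0=Z^n$ to $F_n=Y^n$. Up to the order of coordinates, $F_i=(W_i,Y_i)$ and $F_{i-1}=(W_i,Z_i)$. Telescoping $I(S;F_i)$ gives

$$I(S;Y^n)-I(S;Z^n)=\sum_i\big[I(U_i;Y_i|W_i)-I(U_i;Z_i|W_i)\big].\tag{14}$$

The chain rule gives

$$I(S;Y^n)\le\sum_iI(U_i;Y_i).\tag{15}$$

For unique information we glue couplings along the same hybrids. This is an iterated form of the triangle inequality of [10].

Let $Q_i$ attain $\mathsf{UI}(U_i;Y_i\backslash Z_i|W_i)$. It defines a law of $(S,F_{i-1},F_i)$ with the correct $(S,F_{i-1})$ and $(S,F_i)$ marginals. Build $Q$ by drawing $(S,F_0)$ from its true law and then drawing each $F_i$ from $Q_i(\cdot|S,F_{i-1})$. By induction, $(S,F_{i-1},F_i)$ has law $Q_i$ under $Q$. In particular $(S,F_n)$ has the law of $(S,Y^n)$, so

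$$
\begin{aligned}
\mathsf{UI}(S;Y^n\backslash Z^n)&\le I_Q(S;F_n|F_0)\le\sum_iI_Q(S;F_i|F_0,\dots,F_{i-1})\\
&\le\sum_iI_Q(S;F_i|F_{i-1})=\sum_i\mathsf{UI}(U_i;Y_i\backslash Z_i|W_i).
\end{aligned}\tag{16}
$$

The third inequality holds because $F_i$ is independent of $F_0,\dots,F_{i-2}$ given $(S,F_{i-1})$.

Finally, let $\Theta$ be an independent uniform index in $\{1,\dots,n\}$. Put $W=(\Theta,W_\Theta)$, $U=(S,W)$ and $X=X_\Theta$. By (9) and (12)–(16), this admissible triple satisfies (3a), (3b) and (3d) up to $o(1)$. Lemma 8 moves it to alphabets that do not depend on $n$. By continuity, the limit of a convergent subsequence satisfies (3) exactly. ∎

### C. Proof of Theorem 3

*Typical metric.* Necessity follows from Theorem 2, the bound $I(U;Y)\le I(X;Y)$, and (2). For sufficiency take $U=X$ and $W$ constant. The assumption on $\kappa$ implies (3b) and (3c).

*Average metric, necessity.* Let $\tau_n$ be the law of $X_\Theta$, and pass to a subsequence on which $\tau_n\to\tau$. The codes also meet the typical requirement, so (12) applies. Since $I(S;Y^n)\le nI(X_\Theta;Y_\Theta)$, we obtain $r+\alpha\le I(X;Y)$ under $\tau$.

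Fix a strictly positive $\Lambda$ and use the attack $\Lambda^{\otimes n}$. Apply (8) to the joint law of $S$, $X^n$ and Bob's observation, without and with this attack. The result is

$$nD(\tau_n\times t\,\|\,\tau_n\times\Lambda q)\ge(1-\epsilon_n)n\delta_n-1.$$

Hence $\delta\le D(\tau\times t\|\tau\times\Lambda q)$. The infimum over strictly positive $\Lambda$ equals $\Delta(\tau)$, as one sees by mixing a minimizer with a small amount of uniform noise.

*Average metric, sufficiency.* Take $U=X$, constant $W$, $\beta=\alpha-\delta$ and $\kappa_1=\kappa-2\beta$. Then $\kappa_1\ge2\delta+\log|\mathcal X|$ and $\delta\le I(X;Y)$. So Lemma 6 applies, and $L(V)\ge\delta$ for every $V$. We claim that

$$\liminf_n\ \min_V\big[D(V\|P_n\times q)+J_n(V)\big]\ge\Delta(\tau).\tag{17}$$

Along a subsequence attaining the lower limit, let the minimizing laws converge to $Q$. Then $Q_{XY}=\tau\times t$. Put $\Lambda=Q_{Y|Z}$, defined arbitrarily on outputs of probability zero. By lower semicontinuity, the left side of (17) is at least

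$$D(Q_{XZ}\|\tau\times q)+I_Q(X;Y|Z)=\sum_{x,y,z}Q(x,y,z)\log\frac{Q(x,y,z)}{\tau(x)q(z|x)\Lambda(y|z)}.$$

Marginalizing out $z$ shows that this is at least $D(\tau\times t\|\tau\times\Lambda q)\ge\Delta(\tau)$, which proves (17).

Summing (6) over all types now gives $\Pr(\text{Bob accepts})\mathrel{\dot\le}2^{-n\delta}$. Lemma 7, with the sure event, completes the proof. ∎

### D. Proofs of Corollary 4 and Proposition 5

#### 1) Proof of Corollary 4

Since $\kappa\ge\alpha\ge\delta$, we always have $\Pi\ge1$.

Suppose $I(U;Y)>I(U;Z)$ for some $U$. Take $W$ constant, and let $r=\alpha=\delta=\kappa$ be half of this difference. By (2) these values satisfy (3), so $\Pi=1$.

If $t$ is a degraded version of $q$, then (2) and (3d) force $\delta=0$.

In the remaining case, let $c$ be the infimum in (4). It is nonnegative because $q$ is less noisy, and finite because a uniform $U=X$ has positive unique information. For every $U$, including those with zero unique information,

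$$I(U;Z)-I(U;Y)\ge c\,\mathsf{UI}(U;Y\backslash Z).$$

Apply this conditionally on each value of $W$. Conditions (3b) and (3d) then give $\kappa\ge2\alpha+c\delta\ge(2+c)\delta$.

For the reverse inequality, fix $U$ with $v=\mathsf{UI}(U;Y\backslash Z)>0$ and take $W$ constant. For $0<\eta<1$, the values

$$r=\eta v,\qquad\alpha=\delta=(1-\eta)v,\qquad\kappa=2\delta+I(U;Z)-I(U;Y)$$

satisfy (3). Let $\eta\to0$ and optimize over $U$. ∎

#### 2) Proof of Proposition 5

It suffices to prove (5) for constant $W$. Couple the channels by setting $Y=X$ when there is no erasure and $Y=B$ when there is one. The resulting channel to $Y$ is a BSC$(p)$, and $I(U;Y|Z)=eI(U;B)$. This proves the upper bound in (5). It also shows that

$$P_{UY}=(1-e)P_{UX}+eP_{UB}.\tag{18}$$

For the lower bound, define $g(u,y)=P_{B|U}(y|u)/P_B(y)$ for $y\in\{0,1\}$, and $g(u,?)=1$ for the erasure symbol. We claim that, for every $y$ and every $z$ of positive probability,

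$$\sum_uP(u|z)\,\frac{g(u,y)}{g(u,z)}\le1.\tag{19}$$

Equality holds if $z=\,?$ or $z=y$. By symmetry, only $z=1$, $y=0$ remains.

Let $x_u=\Pr(X=1|U=u)$, $\bar x=E[x_U]$ and $b(x)=p/e+(1-2p/e)x$. Then (19) reads

$$E\left[\frac{x_U(1-b(x_U))}{b(x_U)}\right]\le\frac{\bar x(1-b(\bar x))}{b(\bar x)}.$$

This is Jensen's inequality for the concave function $x/b(x)-x$.

By (19) and the log-sum inequality, every feasible $Q$ satisfies

$$I_Q(U;Y|Z)\ge E_Q\log\frac{g(U,Y)}{g(U,Z)}=E\log g(U,Y)-(1-e)E\log g(U,X).$$

By (18), the right side equals $eE\log g(U,B)=eI(U;B)$. This proves (5).

We turn to the price. If $e\le2p$, then $t$ is a degraded version of $q$: replace erasures by fair bits and add further noise.

Suppose $e>2p$. We use the contraction inequality of [16], which says that the output $X'$ of a BSC$(\lambda)$ with input $X$ satisfies

$$I(U;X')\le(1-2\lambda)^2I(U;X).$$

A Taylor expansion shows that this ratio is approached, for all $\lambda$ at once, when $U$ is a fair bit and $X$ is its output through a BSC with crossover probability tending to $1/2$.

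Now $I(U;Z)=(1-e)I(U;X)$. Hence $q$ is less noisy than $t$ exactly when $1-e\ge(1-2p)^2$, that is, when $e\le4p(1-p)$. In that case, by (5), the infimum in (4) equals

$$\frac{(1-e)-(1-2p)^2}{e(1-2p/e)^2}=\frac{e\,(4p(1-p)-e)}{(e-2p)^2}.$$

Corollary 4 completes the proof. ∎

### E. Code Construction and Analysis for Lemma 6

#### 1) Code construction

Choose types $P_n$ with $\|P_n-P_U\|_1=O(1/n)$. Call $(u^n,y^n)$ *typical* if its joint type is within $n^{-1/3}$ of $P_{UY}$ in $\ell_1$ distance. Define typical pairs $(w^n,y^n)$ in the same way. Since $W$ is a function of $U$, each $u^n$ lies above a single $w^n$, and typicality of $(u^n,y^n)$ implies that of $(w^n,y^n)$.

Let $W^n$ be uniform on the type class induced by $P_n$. Given $W^n=w^n$, let $U^n$ be uniform on the sequences of type $P_n$ above $w^n$. The standard estimates for type classes [17, Ch. 2] show that, for any fixed sequence $a^n$ over a finite alphabet and any joint type $Q$,

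$$\Pr\big((U^n,a^n)\text{ has type }Q\,\big|\,W^n=w^n\big)\le(n+1)^{|\mathcal U|}\,2^{-nI_Q(U;A|W)}.\tag{20}$$

The analogous unconditional bound holds for $W^n$. By continuity of mutual information, there is therefore a sequence $\gamma_n\to0$ such that, for all $y^n$ and $w^n$,

$$
\begin{aligned}
\Pr\big((W^n,y^n)\text{ typical}\big)&\le n^{-1}2^{-n(I(W;Y)-\gamma_n)},\\
\Pr\big((U^n,y^n)\text{ typical}\,\big|\,W^n=w^n\big)&\le n^{-1}2^{-n(I(U;Y|W)-\gamma_n)}.
\end{aligned}\tag{21}
$$

Put $R=I(U;Y|W)-\delta\ge0$ and

$$N_0=2^{\lfloor n|I(W;Y)-\gamma_n|^+\rfloor},\qquad N_1=2^{\lfloor n|R-\gamma_n|^+\rfloor},\qquad|\mathcal K|=\lceil2^{n\kappa_1}\rceil.$$

A message is a pair $(i,j)$ with $1\le i\le N_0$ and $1\le j\le N_1$. The message rate tends to $I(W;Y)+R=I(U;Y)-\delta$.

**Random codebook generation:** Draw centers $w^n(i)$ independently from the law of $W^n$. Given the centers, draw all $u^n(i,j,k)$ independently, each from the law of $U^n$ given $W^n=w^n(i)$.

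**Encoder:** Send $u^n(i,j,k)$ through $\rho^{\otimes n}$.

**Decoder:** First find the unique $i'$ for which $(w^n(i'),y^n)$ is typical. This step does not use the key. Then find the unique $j'$ for which $(u^n(i',j',k),y^n)$ is typical, and output $(i',j')$. If either step fails, output $\mathbf !$.

#### 2) Message error analysis

The transmitted codeword is typical with $Y^n$ with probability tending to one. By (21), the $N_0-1$ wrong centers contribute at most $1/n$ to the expected error. The same holds for the $N_1-1$ wrong codewords that have the right center and key.

The expected error thus vanishes. With probability at least $1/2$, the error of the random code is at most twice this expectation.

#### 3) Intrusion analysis

Condition on the centers. Fix $i$, $z^n$, $y^n$ and $V$, and abbreviate

$$I_V=I_V(U;Z|W),\qquad s=2^{n(R-I_V)}.$$

Say that $u^n$ *matches* if $(u^n,z^n)$ has type $V$. Let $A$ be the number of pairs $(j,k)$ such that $u^n(i,j,k)$ matches and Bob accepts $y^n$ under key $k$.

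If the first decoding step fails on $y^n$, then $A=0$. Otherwise it returns an index $i'$ that is fixed by the centers. The codeword that makes Bob accept is either the matching codeword itself or another one. Therefore

$$A\le A_1+A_2\max_kA_3(k),$$

where the three counts are as follows.

- $A_1$ counts the pairs $(j,k)$ for which $u^n(i,j,k)$ both matches and is typical with $y^n$.
- $A_2$ counts the keys $k$ for which some $u^n(i,j,k)$ matches and some $u^n(i',j',k)$ with $(i',j')\ne(i,j)$ is typical with $y^n$.
- $A_3(k)$ counts the indices $j$ for which $u^n(i,j,k)$ matches.

Each count is a sum of independent indicators. For $A_2$, this is because different keys use different codewords.

Apply (20) with $a^n=(y^n,z^n)$ and with $a^n=z^n$. Since $I_Q(U;Y,Z|W)=I_V+I_Q(U;Y|Z,W)$, we obtain

$$E[A_1]\mathrel{\dot\le}s\,2^{n(\kappa_1-J_n(V))},\qquad E[A_3(k)]\mathrel{\dot\le}s.$$

For $A_2$, take a union bound over $j'$. The codeword $u^n(i',j',k)$ is independent of the other codewords of key $k$, so (20) and (21) give

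$$E[A_2]\mathrel{\dot\le}2^{n\kappa_1}\,2^{n(R-I(U;Y|W))}\min\{1,s\}=2^{n(\kappa_1-\delta)}\min\{1,s\}.$$

By Chernoff's bound, a sum of independent indicators with mean $\mu$ exceeds $\max\{6\mu,n^2\}$ with probability at most $2^{-n^2}$. There are only $2^{O(n)}$ choices of $(i,z^n,y^n,V,k)$. With probability tending to one, then, no count exceeds its threshold. Fix a codebook that has this property and also has vanishing message error.

Since $\min\{1,s\}\max\{1,s\}=s$, this codebook satisfies

$$A\mathrel{\dot\le}\bar A:=\max\big\{1,\ s,\ s\,2^{n(\kappa_1-\delta)},\ s\,2^{n(\kappa_1-J_n(V))}\big\}.$$

A matching codeword produces $z^n$ with probability $2^{-n(H_V(Z|U)+D(V\|P_n\times q\rho))}$. For each $i$, at most $2^{nH_V(Z|W)}$ sequences $z^n$ have a matching codeword above $w^n(i)$. Average over the message, the key and $\psi(y^n|z^n)$, and use $H_V(Z|W)-H_V(Z|U)=I_V$. The probability in (6) is then

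$$
\mathrel{\dot\le}\ 2^{-nD(V\|P_n\times q\rho)}\,\frac{\bar A}{s\,2^{n\kappa_1}}
=2^{-n\left(D(V\|P_n\times q\rho)+\min\{\kappa_1+R-I_V,\ \kappa_1,\ \delta,\ J_n(V)\}\right)}.
$$

The first entry of the minimum is $L(V)$. The second can be dropped because $\kappa_1\ge\delta$. This proves (6). ∎

### F. Code Construction and Analysis for Lemma 7

We implement Simmons' strategy with the polynomial tag of [18]. Let $b=\lceil n\beta\rceil+1$. Reserve the last $b$ bits of the original message for a tag, and let the remaining bits be the new message $M$. After padding with zeros, write $M$ as $M_1,\dots,M_\ell\in\mathbb F_{2^b}$, where $\ell=O(n)$.

The new key consists of the original key $K_1$ and two independent uniform elements $K_2,K_3\in\mathbb F_{2^b}$. Alice computes

$$T=K_3+\sum_{l=1}^{\ell}M_lK_2^{\,l}$$

and sends $(M,T)$ with the original code. Bob accepts if the original decoder accepts and the decoded pair satisfies this equation.

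The pair $(M,T)$ is uniform and independent of $(K_1,K_2)$. The guarantees of the original code therefore still apply, and the message error does not increase. The event $\mathcal G_n$ is determined by $(M,T,K_1,Z^n)$. Since the extra check can only reduce acceptance,

$$E[\iota_\psi\mathbf 1_{\mathcal G_n}]\mathrel{\dot\le}2^{-n\delta}.$$

Under any attack, $K_2$ is independent of the tuple formed by $(M,T,K_1,Z^n)$ and the output of the original decoder. If that output is $(M',T')$ with $M'\ne M$, the check passes only if

$$T'-T=\sum_l(M_l'-M_l)K_2^{\,l}.$$

This nonconstant polynomial equation in $K_2$ has at most $\ell$ solutions. Hence

$$E[\omega_\psi\mathbf 1_{\mathcal G_n}]\mathrel{\dot\le}\ell\,2^{-b}\,2^{-n\delta}\mathrel{\dot\le}2^{-n(\delta+\beta)}.$$

If $\mathcal G_n$ is sure, these two bounds are the average requirements. If $\Pr(\mathcal G_n)\to1$, Markov's inequality turns them into the typical requirements. The message and key rates tend to $r_1-\beta$ and $\kappa_1+2\beta$. ∎

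### G. Proof of Lemma 8

First vary $P_W$ with $P_{UX|W}$ fixed. The quantities $P_X$, $H(Y|U)$, $I(U;Y|W)-I(U;Z|W)$ and $\mathsf{UI}(U;Y\backslash Z|W)$ are all linear in $P_W$. Maximize the last while holding the others fixed. This linear program has $|\mathcal X|+2$ equality constraints, so some optimum is supported on at most $|\mathcal X|+2$ values.

Next fix one value $w$. Vary the law $\mu$ of $U$ given $W=w$, keeping $\rho$ fixed. Preserve $P_{X|W=w}$, $H(Y|U,W=w)$ and $H(Z|U,W=w)$, so that the right sides of (3a) and (3b) do not change. The permitted laws form a polytope whose vertices $\mu_j$ each have at most $|\mathcal X|+2$ points of support.

Let $\Lambda$ range over the strictly positive elements of $\mathcal P(\mathcal Y|\mathcal Z)$, and define

$$G(\mu,\Lambda)=\sum_u\mu(u)\min_\pi\sum_{y,z}\pi(y,z)\log\frac{\pi(y,z)}{q\rho(z|u)\,\Lambda(y|z)},$$

where $\pi$ ranges over the couplings of $t\rho(\cdot|u)$ and $q\rho(\cdot|u)$. The function $G$ is finite and linear in $\mu$. It is convex in $\Lambda$ by the joint convexity of divergence. Since

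$$I_Q(U;Y|Z)=\inf_\Lambda E_Q\log\frac{Q(Y|U,Z)}{\Lambda(Y|Z)},$$

the unique information under $\mu$ equals $\inf_\Lambda G(\mu,\Lambda)$.

Let $v$ be this value for the original law. That law is a mixture of vertices, so for every $\Lambda$ some vertex has $G(\mu_j,\Lambda)\ge v$. The convex sets $\{\Lambda:G(\mu_j,\Lambda)<v\}$ therefore have empty intersection. They lie in dimension $|\mathcal Z|(|\mathcal Y|-1)$. By Helly's theorem, some subfamily $\mathcal J$ of at most $|\mathcal Y||\mathcal Z|$ of them already has empty intersection.

It follows that the convex, upward closed set

$$\{x\in\mathbb R^{\mathcal J}:\ \text{for some }\Lambda,\ G(\mu_j,\Lambda)<x_j\text{ for all }j\in\mathcal J\}$$

does not contain $(v,\dots,v)$. A separating hyperplane yields a probability vector $\lambda$ on $\mathcal J$ with $\sum_j\lambda_jG(\mu_j,\Lambda)\ge v$ for every $\Lambda$.

The law $\sum_j\lambda_j\mu_j$ is permitted, has unique information at least $v$, and has at most $(|\mathcal X|+2)|\mathcal Y||\mathcal Z|$ points of support. Repeating this step for each $w$ gives the bound on $|\mathcal U|$. ∎
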